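# A Time–Space Tradeoff for Finding a k-Median in a Directed Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigneron, Gao, Golin, Italiano and Li showed that a k-median of a directed tree with n nodes and path length P can be found in O(Pk²) time and O(nk) space. We improve both bounds at once. For arbitrary real weights and lengths and any fixed ε > 0, we use O(Pk^{1+ε}) time and O(nk/2^{c√(log k)}) space, where c > 0 depends on ε. If the weights are positive and within a constant factor of one another, and the same holds for the lengths, we use O(Pk) time and O(n) space, for every tree and every k. The algorithms are exact and deterministic, and they return the k-median itself.

**Keywords:** Algorithms, Dynamic Programming, k-Median Problem, Time–Space Tradeoffs.

## 1 Introduction

In the k-median problem we are given a network with weighted nodes and edges of given lengths. We must choose k nodes as service centers so as to minimize the total weighted distance from the nodes to their nearest centers. The problem is NP-hard in general. On an undirected tree with n nodes it was solved in O(n²k²) time by Kariv and Hakimi [1], and in O(n²k) time by Tamir [2].

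This paper deals with trees whose edges point towards the root. They model the placement of web proxies: a request travels upwards until it meets a proxy, and the root always holds one. Let h be the height of the tree and P its path length, that is, the sum of the depths of its nodes, counted in edges. Vigneron et al. [3] solved this problem in O(Pk²) time and O(nk) space. They also reported that memory was what limited the size of the instances they could handle.

Better time bounds are known. Krishnan, Raz and Shavitt [4] obtain O(nhk), and Tamir's analysis gives O(Pk). Chrobak, Larmore and Rytter [5] obtain O(n log n) for k = 2 and O(n log² n) for k = 3. For fixed k, Benkoczi and Bhattacharya [6] solve the undirected problem in O(n log^{k+2} n) time. As for space, Golin and Zhang [7] achieve O(n) when the tree is a path. To our knowledge, O(nk) has remained the best space bound of a polynomial-time algorithm for arbitrary directed trees with arbitrary data.

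Our main contribution is to go below this bound. We compute a k-median within each of the following bounds.

**(A)** For arbitrary real weights and lengths and any integer 2 ≤ λ ≤ n: time Pk·λ^{O(log λ)} and space O(n + (nk/λ) log λ). In particular, O(Pk^{1+ε}) time and O(nk/2^{c√(log k)}) space suffice, for some c = c(ε) > 0.

**(B)** For positive weights and lengths: time O(Pk) and space O(Δn). Here Δ = (w̄/w_min)(d_max/d_min), where w̄ and w_min are the average and smallest weights, and d_max and d_min are the extreme edge lengths. When Δ = O(1), both bounds of [3] drop by a factor k.

**(C)** For any tree whose weights and lengths are drawn independently from distributions on [0,1] with densities at most φ: time O(Pk) and, with probability at least 1 − 1/n, space O((φ² + log n)n).

Standard techniques also give O(Pk) time and O(n + hk log n) space for arbitrary data, and we record this along the way. The time bound O(Pk) is not new by itself, and for constant k our bounds bring no gain. Whether linear space and polynomial time can be achieved together on all inputs remains open.

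We start from the recurrence of Kariv and Hakimi, as adapted in the appendix of [3]. Result (A) rests on the fact that a part of the tree with one subtree removed acts (min,+)-linearly on the table of that subtree. We combine this with a decomposition in the style of Brent [8], and with the blocked form of Savitch's recursion [9] used by Barnes, Buss, Ruzzo and Schieber [10] for reachability. Chakraborty, Datta and Shandilya [11] recently obtained sublinear space for shortest paths with polynomially bounded weights. Results (B) and (C) rest on an exchange argument, which confines the useful entries of each table to the region under a hyperbola. We recover the proxies by the recomputation method of Hirschberg [12], which was applied to trees by Bodlaender and Telle [13] and by Guha [14].

## 2 Notations and Preliminaries

Let T be the input tree, r its root, and 2 ≤ k ≤ n. Node v has weight w(v) and lies at distance δ(v) from r. We say that u is *above* v if it is a proper ancestor of v, and we write d(v,u) = δ(v) − δ(u). Given a set V of proxies containing r, the *server* of v is the first member of V on the path from v to r. A *k-median* is a set V of size k, containing r, that minimizes the sum of w(v)·d(v, server of v).

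Space is counted in cells. A cell holds a real number or an integer of O(log n) bits, and arithmetic operations and comparisons take unit time. Logarithms are to base 2.

### 2.1 Binary Form and Subproblems

We call the nodes of T *sites*. Between each site and its children we insert dummy nodes, so that r has one child and every other node has at most two. Dummy nodes have weight 0 and do not change the distances between sites. A site with s ≥ 1 children needs fewer than s of them. Let B be the resulting tree with r removed, so |B| ≤ 2n.

The *level* lev(v) is the number of sites above v. These sites have levels 0, …, lev(v) − 1, one each. For X ⊆ B put P(X) = Σ_{v∈X} lev(v). Then |X| ≤ P(X) and P(B) ≤ 2P.

A *subproblem* (X, a, t) consists of a connected set X ⊆ B, a site a above the top node of X, and an integer t ≥ 0. Each node of X is labelled *free*, *forced* or *forbidden*, and dummy nodes are always forbidden. A set S ⊆ X is *legal* if it contains all forced nodes and no forbidden node. The task is to find a legal S of size t that minimizes the cost of serving X from S ∪ {a}. The k-median problem is (B, r, k − 1) with all sites free.

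### 2.2 Dynamic Programming Recurrences

Fix X and a bound κ ≥ 1 on the number of proxies. Let X_v be the subtree of X rooted at v. For a site u above v and 0 ≤ t ≤ κ, let F_v(u,t) be the optimal value of (X_v, u, t), or ∞ if there is no solution. We call F_v the *table* of v and F_v(u,·) its *row* u.

Let v₁ and v₂ be the children of v in X. A missing child has value 0 for t = 0 and ∞ otherwise. If v is served by u, the subtrees of its children are independent. Since v either is or is not a proxy,

H_v(u,t) = min_{t₁+t₂=t} { F_{v₁}(u,t₁) + F_{v₂}(u,t₂) },  (1)

F_v(u,t) = min { w(v)d(v,u) + H_v(u,t), H_v(v,t−1) }.  (2)

The first term of (2) is omitted if v is forced. The second is omitted if v is forbidden or t = 0.

A *piece* is either a subtree X_y, or a set X_y ∖ X_z with z ∈ X_y. In the second case z is the *hole* of the piece. Given a piece Y = X_y ∖ X_z and a table f indexed like F_z, let Φ_Y(f) be the table obtained at y by applying (1) and (2) throughout Y, with f in place of F_z. If z = y, then Φ_Y is the identity. For a piece Y = X_y without a hole, we put Φ_Y = F_y.

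**Lemma 2.1.** For a piece Y with a hole, Φ_Y(min(f,g)) = min(Φ_Y(f), Φ_Y(g)), where minima are taken entry by entry.

**Proof:** Only the tables on the path from z to y depend on the argument. At a node of Y on this path, exactly one of the two summands in (1) depends on it. Addition distributes over minimum, so the identity passes through (1) and (2) from each node of the path to its parent. ∎

The next lemma is a version of Tamir's counting argument [2].

**Lemma 2.2.** Applying (1) and (2) at all nodes of a piece Y, for all rows and all t ≤ κ, takes O(κP(Y)) operations.

**Proof:** Fix a site u, and let Z be the connected set of nodes of Y at or below u. Suppose first that there is no hole. Since F_v(u,t) = ∞ for t > |Z_v|, the work on row u at node v is

O( (1 + min(κ,|Z_{v₁}|)) · (1 + min(κ,|Z_{v₂}|)) ).

Number Z in inorder. The product of the two minima counts the pairs formed by one of the last κ nodes of the left subtree and one of the first κ nodes of the right subtree. The numbers in such a pair differ by at most 2κ, and the pair determines v as its lowest common ancestor. These products therefore sum to at most 2κ|Z|. The remaining terms sum to O(κ|Z|).

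If there is a hole, a node v above it costs O(κ(1 + |Z_{v′}|)), where v′ is the child that does not lead to the hole. The subtrees Z_{v′} are disjoint, so the total is again O(κ|Z|). Finally, each v belongs to Z for at most lev(v) + 1 ≤ 2 lev(v) sites u. ∎

### 2.3 An Exchange Argument

In this subsection weights and lengths are nonnegative. We assume w̄ > 0 and d_max > 0, since otherwise all placements cost 0. For a directed path π = (x₀, …, x_ℓ) of T with ℓ ≥ 1, let i = ⌊ℓ/2⌋ and define

gain(π) = (w(x₁) + … + w(x_i)) · d(x_i, x_ℓ) / (w̄ d_max),

Γ = max_π ℓ² / (ℓ + gain(π)).

Paths with ℓ = 1 show that Γ ≥ 1. There are exactly P paths, so a depth-first search that keeps prefix sums along the current path to the root computes Γ in O(P) time and O(n) space. The appendix bounds Γ in the settings of (B) and (C).

Give each site x the *mass* m(x) = 1 + w(x)/w̄, and give dummy nodes mass 0. The total mass is 2n.

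**Lemma 2.3.** Assume nonnegative weights and lengths. Let V be a k-median, let v ∈ B, and let u be the nearest proxy above v. Then j = lev(v) − lev(u) satisfies

j·|V ∩ B_v| ≤ Γ·m(B_v) and j·(k − 1) ≤ 2Γn.

**Proof:** Let ℓ be the largest number of edges of T between a site other than r and the nearest proxy above it. Every dummy node has the same sites above it as some site does, so j ≤ ℓ.

We claim that each proxy x ≠ r serves mass at least ℓ/Γ. Let W be the weight served by x. As x serves itself, the mass it serves is at least 1 + W/w̄. This settles the case ℓ = 1.

For ℓ ≥ 2, let π = (x₀, …, x_ℓ) attain the maximum, so that none of x₁, …, x_{ℓ−1} is a proxy, and let i = ⌊ℓ/2⌋. Remove x from V. Its clients move to the nearest proxy above x, which raises the cost by at most Wℓd_max. Now add x_i. The nodes x₁, …, x_i were served at x_ℓ or higher and are now served at x_i, and no node is worse off. The cost thus falls by at least gain(π)·w̄·d_max. Since V is optimal, W/w̄ ≥ gain(π)/ℓ. Hence x serves mass at least (ℓ + gain(π))/ℓ ≥ ℓ/Γ.

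The proxies in B_v serve disjoint subsets of B_v, which gives the first inequality. The same count over all k − 1 proxies in B gives the second. ∎

## 3 The Algorithm

The algorithm has two phases. The first receives a feasible subproblem (X, a, κ), with 1 ≤ κ < k, and a node p ∈ X. It returns the *signature* (b, t₁, t₂) of some optimal solution, where b is the server of p and t₁, t₂ are the numbers of proxies in the subtrees of its children. The second phase calls the first repeatedly to recover a k-median.

Every finite entry that the first phase computes for a node v is the cost of a definite legal subset of X_v. When p ∈ X_v, we attach the signature of that subset to the entry. The signature is created when (1) and (2) are applied at p, and is then copied from the term that attains each minimum. This costs a constant factor, so we only need to describe how the optimal value is computed. We give two versions.

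### 3.1 The First Phase by Slices

Let 2 ≤ λ ≤ n be an integer and q = ⌈n/λ⌉. A *block* consists of the sites whose levels lie in an interval [iq, (i+1)q). There are at most λ blocks, and at most q sites of a block lie above any given node.

For a table f and a block A, the *slice* f|_A is obtained by setting all rows outside A to ∞. A slice is stored in O(qκ) cells, with its rows indexed by level. Every table is the minimum of its slices.

The following procedure receives a piece Y, a block A and, if Y has a hole, a slice f at the hole. It returns Φ_Y(f)|_A.

**Eval(Y, A, f)**

- L1: If |Y| ≤ q, compute the answer directly and return it.
- L2: Let R be a slice with all entries ∞.
- L3: If Y has no hole, let z be a lowest node of Y with |X_z| ≥ |Y|/4. For each block C do
  - L4: g ← Eval(X_z, C); R ← min(R, Eval(Y ∖ X_z, A, g)).
- L5: If Y has a hole, let v be the lowest node of Y above the hole with |Y ∩ X_v| > |Y|/2. Let v₁ be its child towards the hole and v₂ its other child. For each pair of blocks C, C′ do
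  - L6: g₁ ← Eval(Y ∩ X_{v₁}, C′, f); g₂ ← Eval(X_{v₂}, C′).
  - L7: Apply (1) and (2) at v to g₁ and g₂, computing only the slice g in block C.
  - L8: R ← min(R, Eval(Y ∖ X_v, A, g)).
- L9: Return R.

In line L1, an empty piece with a hole returns f|_A, and a missing child returns the corresponding slice of its trivial table. The optimal value of (X, a, κ) is an entry of Eval(X, A), where A is the block of a.

**Theorem 3.1.** For arbitrary real weights and lengths, the first phase can be carried out in κP(X)·λ^{O(log λ)} time and O(n + qκ log λ) space.

**Proof:** We prove correctness by induction on |Y|. In line L4, g runs through the slices of F_z. By Lemma 2.1, the minimum of the results is Φ_{Y∖X_z}(F_z)|_A, as required.

In line L7, recall that (1) combines two rows belonging to the same site. The table at v is therefore the minimum, over C′, of the tables obtained from the C′-slices of its two children. So it is also the minimum of the slices g over all pairs C, C′. Lemma 2.1, applied to Y ∖ X_v, shows that line L8 accumulates the right answer.

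We now describe line L1. Let y be the top node of Y. We treat the sites u ∈ Y in postorder, and then the sites u ∈ A above y. For each u we compute, from the bottom up, the rows F_v(u,·) of all v ∈ Y below u. This needs only row u of f, if u is above the hole, and the rows H_v(v,·) of the sites v ∈ Y below u, which were treated earlier. We keep H_u(u,·) if u ∈ Y, keep F_y(u,·) otherwise, and discard the other rows. At most O(q) rows exist at any time. By Lemma 2.2, line L1 takes O(κP(X)) time and O(qκ) space.

Next we bound the depth of the recursion. In line L3, both X_z and Y ∖ X_z have at most 3|Y|/4 nodes. For Y ∖ X_z this is immediate. For X_z, note that z is a leaf when |Y| ≤ 4, and that |X_z| < |Y|/2 + 1 otherwise. In line L5, the pieces Y ∩ X_{v₁} and Y ∖ X_v have at most |Y|/2 nodes, while X_{v₂} is a smaller piece without a hole. Any two consecutive levels of recursion thus reduce the size by a factor of at least 4/3. As |X| ≤ 2λq, the depth is O(log λ).

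A piece is specified by its top node and its hole, and each active call holds O(1) slices. This gives the space bound.

Each call makes at most 3λ² recursive calls, so there are λ^{O(log λ)} calls in all. Choosing z or v takes O(|X|) time, and a slice has O(P(X)) rows. Line L7 takes O(lev(v)·κ·(1 + |X_{v₂}|)) time, which is O(κP(X)) because the nodes of X_{v₂} have level at least lev(v). Each call therefore spends O(λ²κP(X)) time outside its recursive calls, and the time bound follows. ∎

### 3.2 The First Phase by Truncated Tables

Call a subproblem (X, a, κ) *extendable* if there is a k-median V such that V ∩ X solves the subproblem optimally and a is the nearest member of V above X.

**Theorem 3.2.** The first phase can be carried out in O(κP(X)) time and

(i) O(n + hk log n) space, for arbitrary real weights and lengths;

(ii) O(Γn) space, if weights and lengths are nonnegative and the subproblem is extendable.

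Here Γ and the masses m(B_v) are assumed to be precomputed.

**Proof:** We traverse X depth first, compute each table from those of the two children, and then release the children's tables. By Lemma 2.2 this takes O(κP(X)) time.

At any moment we hold O(1) working tables. In addition, we hold one waiting table for each node whose first child is finished and whose second child is being visited. Let y₀, y₁, … be these nodes, from the top down.

For (i), visit the child with the larger subtree first. Then |X_{y_i}| ≤ |X|/2^i, so there are O(log n) waiting tables, each of size O(hk).

For (ii), visit first the child v with the larger mass m(B_v). Then m(B_{y_i}) ≤ 2n/2^i. Put M = 2Γn. An entry F_v(u,t) with t ≥ 1 is computed and stored only if j = lev(v) − lev(u) satisfies

j·t ≤ Γ·m(B_v) and j·(k − 1) ≤ M.  (3)

Otherwise it is taken to be ∞. Entries with t = 0 are evaluated on demand. They equal ∞ if X_v contains a forced node, and otherwise

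F_v(u,0) = Σ_{x∈X_v} w(x)δ(x) − δ(u) Σ_{x∈X_v} w(x).

This takes constant time after O(|X|) preprocessing.

Truncation cannot decrease any value. Conversely, let V witness that the subproblem is extendable. For v ∈ X, let u be the nearest member of V above v, and let t = |V ∩ X_v| ≤ |V ∩ B_v|. By Lemma 2.3, the entry F_v(u,t) is not discarded. By induction from the leaves, its computed value is at most the cost of X_v under V. At the top node of X this shows that the computed optimum is exact.

It remains to count the stored entries. Suppose that m(B_v) ≤ 2n/2^i. By (3), the pairs (j,t) stored for v are integer points of the region

0 < j ≤ M/(k − 1), 0 < t ≤ k − 1, jt ≤ M/2^i.

With each such point, the region contains the open unit square to its lower left. The number of points is thus at most the area of the region, which is M·2^{−i}(1 + i ln 2). Taking i = 0 shows that every table has at most M entries. The table waiting at y_i belongs to a child of y_i, so the waiting tables together have at most

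M Σ_{i≥0} 2^{−i}(1 + i ln 2) = O(M)

entries. We keep the tables on a stack, with an offset for each nonempty row. The traversal itself needs O(n) cells, so the total is O(Γn). ∎

### 3.3 The Second Phase

We output r and call Proxies(B, r, k − 1). Below, p₁ and p₂ are the children of p in X.

**Proxies(X, a, t)**

- L1: If t = 0, return.
- L2: Let p be the lowest node of X with P(X_p) > P(X)/2.
- L3: Run the first phase on (X, a, t) and p. Keep the signature (b, t₁, t₂) and release all tables.
- L4: If b = p, output p and set t₀ ← t − t₁ − t₂ − 1.
- L5: Otherwise, forbid the nodes of X strictly between p and b, force b if b ∈ X, and set t₀ ← t − t₁ − t₂.
- L6: Call Proxies(X ∖ X_p, a, t₀), Proxies(X_{p₁}, b, t₁) and Proxies(X_{p₂}, b, t₂).

**Theorem 3.3.** Suppose that the first phase solves every extendable subproblem (X, a, t) in time α·t·P(X), where α ≥ 1. Then the second phase outputs a k-median in O(αPk) time, using O(n) space beyond that of the first phase.

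**Proof:** We maintain the following invariant. Choose any optimal solution for each pending subproblem, and add the proxies already output. Then the result is a k-median, and for each pending subproblem (X, a, t) its nearest proxy above X is a. This holds initially, and it implies that every pending subproblem is extendable.

A subproblem with t = 0 has only the empty solution, so line L1 preserves the invariant. Now consider line L6. When b ≠ p, the labels set in line L5 ensure that b serves p, whichever legal set is chosen in X ∖ X_p. Hence, in both cases, the solutions of (X, a, t) with signature (b, t₁, t₂) correspond exactly to the triples of solutions of the three new subproblems. The cost of such a solution is w(p)d(p,b) plus the sum of the three costs. Some optimal solution has this signature, so every triple of optimal solutions yields an optimal solution of (X, a, t). The invariant is preserved, and at the end it says that the output is a k-median.

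By the choice of p, each of the three new sets has at most half the value P(X). At depth i of the recursion we therefore have P(X) ≤ 2P/2^i, and the values of t sum to less than k. The total time is O(Σ_i αkP/2^i) = O(αPk).

The pending sets are disjoint and can be represented by marking the edges of B that have been cut. Together with the labels, they occupy O(n) cells. ∎

**Theorem 3.4.** A k-median of a directed tree can be computed deterministically

(a) in Pk·λ^{O(log λ)} time and O(n + (nk/λ) log λ) space, for arbitrary real weights and lengths and any integer 2 ≤ λ ≤ n;

(b) in O(Pk) time and O(Γn) space, for nonnegative weights and lengths;

(c) in O(Pk) time and O(n + hk log n) space, for arbitrary real weights and lengths.

**Proof:** Combine Theorem 3.3 with Theorems 3.1 and 3.2, noting that q ≤ 2n/λ and that all preprocessing takes O(P) time and O(n) space. ∎

**Corollary 3.5.** For every ε > 0 there is a c > 0 such that, for arbitrary real weights and lengths, a k-median can be computed in O(Pk^{1+ε}) time and O(nk/2^{c√(log k)}) space. It can also be computed in P·k^{O(log k)} time and O(n + k log k) space.

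**Proof:** In Theorem 3.4(a), take λ = max(2, ⌊2^{2c√(log k)}⌋) with c ≤ 1/2, so that λ ≤ k. Then λ^{O(log λ)} = O(k^{O(c²)}), which is O(k^ε) for small enough c. Moreover, (log λ)/λ = O(2^{−c√(log k)}), and the term n is absorbed because 2^{c√(log k)} ≤ k. For the second statement, take λ = min(n, ⌈k log k⌉). ∎

This proves (A). Results (B) and (C) follow from Theorem 3.4(b) and the appendix.

## References

[1] O. Kariv and S. L. Hakimi, An algorithmic approach to network location problems II: The p-medians, *SIAM J. Appl. Math.* 37 (1979).

[2] A. Tamir, An O(pn²) algorithm for the p-median and related problems on tree graphs, *Oper. Res. Lett.* 19 (1996).

[3] A. Vigneron, L. Gao, M. J. Golin, G. F. Italiano and B. Li, An algorithm for finding a k-median in a directed tree, *Inform. Process. Lett.* 74 (2000).

[4] P. Krishnan, D. Raz and Y. Shavitt, The cache location problem, *IEEE/ACM Trans. Networking* 8 (2000).

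[5] M. Chrobak, L. L. Larmore and W. Rytter, The k-median problem for directed trees, *Proc. MFCS*, 2001.

[6] R. Benkoczi and B. Bhattacharya, A new template for solving p-median problems for trees in sub-quadratic time, *Proc. ESA*, 2005.

[7] M. Golin and Y. Zhang, A dynamic programming approach to length-limited Huffman coding, arXiv:0806.4899, 2008.

[8] R. P. Brent, The parallel evaluation of general arithmetic expressions, *J. ACM* 21 (1974).

[9] W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *J. Comput. System Sci.* 4 (1970).

[10] G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber, A sublinear space, polynomial time algorithm for directed s-t connectivity, *SIAM J. Comput.* 27 (1998).

[11] S. Chakraborty, S. Datta and K. Shandilya, Catalytic space-efficient algorithms for distance and determinant, arXiv:2610.41723, 2026.

[12] D. S. Hirschberg, A linear space algorithm for computing maximal common subsequences, *Comm. ACM* 18 (1975).

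[13] H. L. Bodlaender and J. A. Telle, Space-efficient construction variants of dynamic programming, Technical Report UU-CS-2004-030, Utrecht University, 2004.

[14] S. Guha, Space efficiency in synopsis construction algorithms, *Proc. VLDB*, 2005.

## Appendix: Bounds on Γ

**Lemma A.1.** For positive weights and lengths, Γ ≤ 5Δ. If the weights and lengths are drawn independently from distributions on [0,1] with densities at most φ, then Γ = O(φ² + log n) with probability at least 1 − 1/n.

**Proof:** A path with ℓ edges contributes at most ℓ to the maximum that defines Γ. For ℓ ≥ 2 and i = ⌊ℓ/2⌋ we have i(ℓ − i) ≥ ℓ²/5. With positive data this gives gain(π) ≥ ℓ²/(5Δ). Since Δ ≥ 1, it follows that Γ ≤ 5Δ.

In the random case, consider a sum of s of the variables. Their joint density is at most φ^s, and the nonnegative vectors with sum below s/(6φ) form a simplex of volume (s/(6φ))^s/s!. The sum is therefore below s/(6φ) with probability at most (s/6)^s/s! ≤ (e/6)^s < 2^{−s}.

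Apply this to w(x₁) + … + w(x_i) and to d(x_i, x_ℓ), for every path with i ≥ 3 log n. There are fewer than n²/2 paths, so with probability at least 1 − 1/n none of these sums is below its threshold. As w̄ ≤ 1 and d_max ≤ 1, each such path then satisfies

gain(π) ≥ i(ℓ − i)/(36φ²) ≥ ℓ²/(180φ²),

and contributes at most 180φ². Every other path contributes at most ℓ = O(log n). ∎
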